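# Combining a Linear Objective with a Permutation-Invariant Submodular Objective in Spanning Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph with two edge weightings, we seek a spanning tree minimizing its total first weight plus a non-linear function $F$ of the list of its second weights. We prove that this can be done in polynomial time whenever $F$ is invariant under permutations and submodular with respect to componentwise maximum and minimum. Here $F$ is integer-valued and is given by an evaluation oracle and a bound on its values. The result covers convex ordered medians, symmetric Monge quadratic costs, and all sums of these on the same weighting. It rests on a min-max theorem whose dual solutions are (generalized) cumulative functions.

We also prove a dichotomy. Consider the objectives built from a fixed finite set of permutation-invariant functions by fixing arguments, regrading the weights monotonically, summing over subsets of tree edges and taking non-negative sums. The problem is polynomial if the generators are all submodular or all cumulative, and strongly NP-complete otherwise.

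## 1 Foreword

Dell'Amico and Maffioli [6] took fourteen non-linear objectives and determined which of them can be added to the ordinary weight of a spanning tree without making the problem hard. Nearly all their polynomial cases are solved by guessing one edge or one vertex. The exception is the *cumulative* function of Fischetti, Laporte and Martello [11], for which they use matroid intersection. Behind their list stands a general question: which property of a non-linear objective allows it to be combined with an arbitrary linear one?

We study this question for objectives that depend only on the list of second weights of the tree edges. Our main result is that submodularity in these weights is sufficient (Theorem 4.2). We then show that, for classes of objectives generated by four natural operations, the submodular and the cumulative functions are the only tractable cases unless P = NP (Theorem 5.1).

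Without the linear term, the greedy tree minimizes every nondecreasing function of the list of weights. With it, the earlier general methods we know need some parameter to be fixed:

- the threshold method for $k$-sums [19] extends to convex ordered medians with a fixed number of distinct penalties;
- concave functions of a fixed number of linear criteria can be minimized over a matroid [17];
- so can arbitrary functions of a fixed number of criteria, under restrictions on the weights [3].

Our theorem bounds no such parameter. To our knowledge it is new already for convex ordered medians, for which [10] gives integer programming models. The same holds for Monge costs in the quadratic spanning tree problem, which is NP-hard in general [1] and has other polynomial cases [5]. Our hypothesis differs from submodularity as a function of the edge set, under which the problem is hard even to approximate [14].

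Puerto and Tamir [18] exploited the submodularity of convex ordered medians in a location problem whose feasible solutions form a lattice. The sorted weight lists of spanning trees do not form a lattice, and this is the difficulty we have to overcome. We borrow the submodularity of conjugate functions from discrete convex analysis [16], and the greedy minorant from Edmonds [9], in the form used by Bach [2]. Our min-max theorem is in the spirit of Frank's separation theorem [12], and our dichotomy is modelled on those for soft constraints [4].

Section 2 fixes the notation and lists the objectives. Section 3 treats ordered medians, Section 4 all submodular functions, and Section 5 the remaining cases. An appendix extends the algorithms to valuated matroids and derives a result for unimodal penalties.

## 2 Notation, problems and objectives

A function is *symmetric* if it is invariant under permutations of its arguments. We consider the following problem.

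Input:

- a connected undirected graph $G=(V,E)$, possibly with parallel edges, with $m=|E|$, $r=|V|-1$ and set of spanning trees $\mathcal T$;
- two weightings $w_1,w_2:E\to\mathbb Z$;
- an integer-valued symmetric function $F$ of $r$ arguments;
- an integer $t$.

Output: YES if some $T\in\mathcal T$ satisfies
$$f(T):=w_1(T)+F\big(w_2(e):e\in T\big)\le t;$$
NO, otherwise.

Our algorithms return a tree minimizing $f$. The coefficients $\lambda$ and $1-\lambda$ of [6] are absorbed by scaling, and maximization is covered by a change of sign.

Let $d_0<\dots<d_q$ be the values of $w_2$. An edge of weight $d_l$ has *level* $l$, and we regard $F$ as a function on $\{0,\dots,q\}^r$. The *count vector* $c(x)$ of a list $x$ of levels has components
$$c_l(x)=|\{i:x_i\ge l\}|,\qquad l=1,\dots,q.$$
We put $c_0=r$ and $c_{q+1}=0$. The count vectors form the lattice
$$L=\{c\in\mathbb Z^q: r\ge c_1\ge\dots\ge c_q\ge0\}$$
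under componentwise maximum $\vee$ and minimum $\wedge$. A symmetric function depends only on the count vector, and we write $F[c]$ for its value. We write $c(T)$ and $F(T)$ for the count vector and the value of the list of levels of $T$. Finally, $\mathbf 1_l$ is a unit vector and $\chi_A$ is the incidence vector of $A\subseteq E$.

We call $F$ *submodular* if, for all $x$ and $y$,
$$F(x\vee y)+F(x\wedge y)\le F(x)+F(y).$$
We call a symmetric function $g$ *cumulative* if, up to an additive constant,
$$g[c]=\sum_{l=1}^q g_l(c_l),\qquad\text{each }g_l\text{ convex on }\{0,\dots,r\}.\tag{1}$$
The function of [6, 11] is the minimum of $\sum_{e\in T}p_{\phi(e)}w_2(e)$ over the assignments $\phi$ of penalties $p_1,\dots,p_r$ to the edges of $T$. It is the case of (1) in which $g_l(j)$ is $d_l-d_{l-1}$ times the sum of the $j$ smallest penalties.

We use three known facts.

**(F1)** A function on a finite product of chains is submodular if and only if it is submodular in each pair of variables when the others are fixed. Equivalently, the increment due to raising one variable is nonincreasing in the other variables [21].

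**(F2)** A submodular function on the ideals of a given finite poset can be minimized in strongly polynomial time from an evaluation oracle [15, 20]. This applies to $\{1,\dots,r\}^q$ and to $L$, with posets of at most $qr$ elements.

**(F3)** Linear optimization over a rational polyhedron is polynomially reducible to separation, given a bound on the encoding length of each defining inequality [15, Theorem 6.4.9].

Table 1 gives examples of symmetric submodular functions. Here $x_{(1)}\le\dots\le x_{(r)}$ are the second weights of the tree.

Table 1: Symmetric submodular objectives

| Objective function | Condition | Name |
|---|---|---|
| $\sum_k p_kx_{(k)}$ | $p_1\le\dots\le p_r$, of any sign | ORDERED |
| $\sum_j\psi_j\big(\sum_i h_j(x_i)\big)$ | $\psi_j$ concave, $h_j$ nondecreasing | CONCAVE |
| $\sum_{i<j}Q(x_i,x_j)$ | $Q$ symmetric and Monge (i.e. submodular) | MONGE |
| $\int_0^\infty\big(1-\prod_i H_{x_i}(u)\big)\,du$ | $H_x(u)\in[0,1]$ nonincreasing in $x$ | EXPECTED MAXARC |

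The last three rows follow directly from (F1). ORDERED, the convex ordered median, is the negative of a cumulative function and hence a case of CONCAVE. It includes the largest weight, the sum of the $k$ largest weights, the range and the Gini sum $\sum_{i<j}|x_i-x_j|$. MONGE includes the variance. EXPECTED MAXARC is the expected length of the longest edge, when the lengths are independent, non-negative and finitely supported, and their distribution functions $H_x$ are stochastically ordered. Every non-negative combination of these objectives is again symmetric and submodular.

Table 2 summarizes the results, with "∗" for polynomial and "!" for NP-complete.

Table 2: A linear objective plus a non-linear one

| Non-linear objective | Status | Source |
|---|---|---|
| cumulative | ∗ | [6], Theorem 2.1 |
| ORDERED | ∗ | Corollary 3.1 |
| symmetric submodular | ∗ | Theorem 4.2 |
| generated by a set neither all submodular nor all cumulative | ! | Theorem 5.1 |
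| two MONGE functions of different weightings | ! | Theorem 5.2 |
| ordered median with falling, rising, then falling penalties | ∗ | Theorem A.2 |

The hardness proofs start from INDEPENDENT SET and from EXACT COVER BY 3-SETS (X3C) [13].

We end this section by checking that the algorithm of [6] applies to all functions (1).

**Theorem 2.1** (essentially [6]) *If $g$ is cumulative and given by the tables $g_l$, then $w_1(T)+g(T)$ can be minimized in polynomial time.*

Proof. Replace each edge $e$, of level $a$, by $r$ parallel copies. Copy $k$ has colour $k$ and cost $w_1(e)+\sum_{l\le a}(g_l(k)-g_l(k-1))$. For a fixed tree, convexity shows that listing its edges by nonincreasing level is a cheapest way of giving them distinct colours. The resulting cost is $w_1(T)+g(T)$, up to a constant. A cheapest tree with distinct colours is found by weighted matroid intersection. □

## 3 Ordered median functions

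In this section we minimize a linear function *minus* a cumulative one. For a real weighting $w$ and $s\in\mathbb R^q$ let
$$\mu_w(s)=\min_{T\in\mathcal T}\ \big(w(T)+s\cdot c(T)\big).$$
Let $E_l$ be the set of edges of level at least $l$. Since $c_l(T)=|T\cap E_l|$, evaluating $\mu_w$ takes one minimum spanning tree computation.

**Lemma 3.1** *The function $\mu_w$ is submodular on $\mathbb R^q$.*

Proof. For $\pi\in\mathbb R^E$ let $M(\pi)=\min_T(w+\pi)(T)$. We first show that $-M$ is submodular. By (F1) it suffices to prove, for distinct edges $a,b$ and $\alpha,\beta>0$, that
$$M(\pi+\alpha\mathbf 1_a)+M(\pi+\beta\mathbf 1_b)\le M(\pi+\alpha\mathbf 1_a+\beta\mathbf 1_b)+M(\pi).\tag{2}$$
Let the trees $X$ and $Y$ attain the two minima on the right, in this order. If $a\notin Y\setminus X$, we obtain (2) by using $Y$ in the first term on the left and $X$ in the second. The case $b\notin Y\setminus X$ is symmetric. Otherwise, the symmetric exchange property gives $a'\in X\setminus Y$ such that $Y-a+a'$ and $X+a-a'$ are trees. The first avoids $a$ and the second avoids $b$, so using them on the left proves (2).

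Now let $l<l'$ and $\pi=\sum_h s_h\chi_{E_h}$. The sets $A=E_{l'}$ and $B=E\setminus E_l$ are disjoint. Hence $\pi+\alpha\chi_A-\beta\chi_B$ and $\pi$ have maximum $\pi+\alpha\chi_A$ and minimum $\pi-\beta\chi_B$, and
$$M(\pi+\alpha\chi_A-\beta\chi_B)+M(\pi)\le M(\pi+\alpha\chi_A)+M(\pi-\beta\chi_B).$$
Adding $\beta$ to every edge weight raises $M$ by $\beta r$ and turns $-\beta\chi_B$ into $\beta\chi_{E_l}$. Doing so in the first and last terms gives
$$\mu_w(s+\alpha\mathbf 1_{l'}+\beta\mathbf 1_l)+\mu_w(s)\le\mu_w(s+\alpha\mathbf 1_{l'})+\mu_w(s+\beta\mathbf 1_l),$$
and (F1) completes the proof. □

**Theorem 3.1** *If $g$ is cumulative and given by rational tables $g_l$, then $w_1(T)-g(T)$ can be minimized in strongly polynomial time.*

Proof. For $k=1,\dots,r$ let $j\mapsto b_l(k)+s_l(k)\,j$ be the affine function that agrees with $-g_l$ at $k-1$ and $k$. By concavity, $s_l(k)$ is nonincreasing in $k$ and
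$$-g_l(j)=\min_{1\le k\le r}\big(b_l(k)+s_l(k)\,j\big).$$
Exchanging the order of minimization, the optimal value is the minimum over $\{1,\dots,r\}^q$ of
$$R(k_1,\dots,k_q)=\sum_l b_l(k_l)+\mu_{w_1}\big(s_1(k_1),\dots,s_q(k_q)\big).$$
The first sum is separable, and the map $k\mapsto(s_l(k_l))_l$ exchanges $\vee$ and $\wedge$. Thus $R$ is submodular by Lemma 3.1, and (F2) finds a minimizer. A tree attaining $\mu_{w_1}$ at that minimizer is optimal. □

**Corollary 3.1** *The problem with objective ORDERED is solvable in strongly polynomial time.*

## 4 Submodular functions

Throughout this section $F$ is symmetric and submodular. We cannot apply (F2) directly to the trees. For example, take two pairs of parallel edges in series, with levels $\{0,2\}$ and $\{1,3\}$. The sorted lists $(0,3)$ and $(1,2)$ belong to trees, but their maximum $(1,3)$ does not. We shall instead separate $w_1$ from $F$ by a cumulative function.

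**Lemma 4.1** *The function $c\mapsto F[c]$ is submodular on $L$. Moreover, if $c\le c'$ and $c$, $c'$, $c+\mathbf 1_l$, $c'+\mathbf 1_l$ belong to $L$, then*
$$F[c'+\mathbf 1_l]-F[c']\le F[c+\mathbf 1_l]-F[c].\tag{3}$$

Proof. The nonincreasing list with count vector $c$ has entries $x_i=|\{l\ge1:c_l\ge i\}|$. This map preserves $\vee$ and $\wedge$, which proves the first claim.

For the second, both lists contain an entry $l-1$. Delete one such entry from each. The count vectors remain ordered, so the remaining sorted lists satisfy $u\le u'$. Now (3) reads $F(l,u')-F(l-1,u')\le F(l,u)-F(l-1,u)$, which holds by (F1). □

**Lemma 4.2** *For every chain in $L$ there is a cumulative function $g$ such that $F+g\ge0$ on $L$, with equality on the chain.*

Proof. Extend the chain to a maximal one $0=c^0<c^1<\dots<c^{qr}$, in which every step adds a unit vector. Put $g_l(0)=0$. If step $i$ raises coordinate $l$ from $j-1$ to $j$, put
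$$g_l(j)-g_l(j-1)=F[c^{i-1}]-F[c^i].$$
By (3), each $g_l$ is convex. The function $g[c]=-F[0]+\sum_lg_l(c_l)$ equals $-F$ on the chain.

For any $c\in L$, the vectors $c\wedge c^i$ lead from $0$ to $c$ within $L$. At the step $i$ just described they increase by $\mathbf 1_l$ if $j\le c_l$, and otherwise they do not change. In the first case (3) gives
$$F[c\wedge c^i]-F[c\wedge c^{i-1}]\ge F[c^i]-F[c^{i-1}].$$
Summing over these steps yields $F[c]-F[0]\ge-\sum_lg_l(c_l)$. □

The next lemma replaces the missing lattice operations on trees. For a probability distribution $y$ on $\mathcal T$, let $c(y)$ and $w_1(y)$ be the expected count vector and the expected weight.

**Lemma 4.3** *Let the trees $T,T'$ have count vectors $c,c'$. There are distributions $y^+,y^-$ on $\mathcal T$ such that*
$$c(y^+)+c(y^-)=c+c',\qquad c(y^+)\ge c\vee c',\qquad w_1(y^+)+w_1(y^-)\le w_1(T)+w_1(T').$$

Proof. Suppose not. By Farkas' lemma there are multipliers $s\in\mathbb R^q$, $u\in\mathbb R^q_{\ge0}$ and $\kappa\ge0$ such that, with $w=\kappa w_1$, all distributions $y^+,y^-$ satisfy
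$$w(y^+)+(s-u)\cdot c(y^+)+w(y^-)+s\cdot c(y^-)>w(T)+w(T')+s\cdot(c+c')-u\cdot(c\vee c').$$
The minimum of the left side is $\mu_w(s-u)+\mu_w(s)$.

Write $u=u'+u''$, where $u'$ is supported on $\{l:c_l\ge c'_l\}$ and $u''$ on the other coordinates. The right side equals
$$\big(w(T)+(s-u')\cdot c\big)+\big(w(T')+(s-u'')\cdot c'\big),$$
which is at least $\mu_w(s-u')+\mu_w(s-u'')$. The vectors $s-u'$ and $s-u''$ have maximum $s$ and minimum $s-u$, so the strict inequality contradicts Lemma 3.1. □

**Theorem 4.1** *If $F$ is symmetric and submodular, then*
$$\min_{T\in\mathcal T}\big(w_1(T)+F(T)\big)=\max_{g\ \mathrm{cumulative}}\Big\{\min_{T\in\mathcal T}\big(w_1(T)-g(T)\big)+\min_{c\in L}\big(F[c]+g[c]\big)\Big\}.\tag{4}$$

Proof. The inequality "$\ge$" is immediate. The right side is the value of the following linear program in the variables $\tau_1$, $\tau_2$ and $g_l(j)$:
$$\begin{aligned}
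\max\quad&\tau_1+\tau_2\\
&g_l(j-1)-2g_l(j)+g_l(j+1)\ge0&&1\le l\le q,\ 0<j<r,\\
&\tau_1+\textstyle\sum_lg_l(c_l(T))\le w_1(T)&&T\in\mathcal T,\\
&\tau_2-\textstyle\sum_lg_l(c_l)\le F[c]&&c\in L.
\end{aligned}\tag{5}$$
This program is feasible and bounded. By duality its value is the minimum of $w_1(y)+\sum_cz_cF[c]$ over the distributions $y$ on $\mathcal T$ and $z$ on $L$ such that
$$\sum_Ty_T\,g(T)\ge\sum_cz_c\,g[c]\qquad\text{for every cumulative }g.\tag{6}$$
Write $|c|=\sum_lc_l$. In the compact set of optimal pairs $(y,z)$, choose one maximizing $\sum_Ty_T|c(T)|^2$. We claim that the count vectors of the trees in the support of $y$ form a chain.

Suppose that $T,T'$ in the support have incomparable count vectors $c,c'$. Take $y^+,y^-$ from Lemma 4.3. For a small $\varepsilon>0$, decrease $y_T$ and $y_{T'}$ by $\varepsilon$ and add $\varepsilon(y^++y^-)$ to $y$. This does not increase $w_1(y)$.

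To check (6), interpolate each $g_l$ linearly on $[0,r]$. The numbers $c_l(y^+)$ and $c_l(y^-)$ have the same sum as $c_l$ and $c'_l$, and enclose them. Jensen's inequality and convexity therefore give
$$\sum_{X\in\mathcal T}(y^+_X+y^-_X)\,g_l(c_l(X))\ \ge\ g_l(c_l(y^+))+g_l(c_l(y^-))\ \ge\ g_l(c_l)+g_l(c'_l).$$
So the new pair is again optimal. Incomparability implies $|c(y^+)|\ge|c\vee c'|>\max(|c|,|c'|)$. The same two inequalities, applied to the square of $|c|$, now show that $\sum_Ty_T|c(T)|^2$ has strictly increased. This contradiction proves the claim.

Let $g$ be the function of Lemma 4.2 for this chain. By (6),
$$\sum_cz_cF[c]\ \ge\ -\sum_cz_c\,g[c]\ \ge\ -\sum_Ty_T\,g(T)\ =\ \sum_Ty_TF(T).$$
Thus the value of (5) is at least $\sum_Ty_Tf(T)\ge\min_Tf(T)$. □

**Theorem 4.2** *Let $F$ be an integer-valued symmetric submodular function, given by an evaluation oracle and a bound $U\ge\max|F|$. A spanning tree minimizing $w_1(T)+F(T)$ can be found in time polynomial in the encoding lengths of $G$, $w_1$, $w_2$ and $U$.*

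Proof. Each inequality of (5) has polynomial encoding length. We separate a rational point from (5) in three steps.

(i) Test the convexity constraints directly.

(ii) If they hold, test the tree constraints by minimizing $w_1(T)-g(T)$ with Theorem 3.1.

(iii) Test the last family by minimizing $F[c]+g[c]$ over $L$. This function is submodular, by Lemma 4.1 and the separability of $g$, so (F2) applies.

By (F3) and Theorem 4.1 we obtain $\min_Tf(T)$ in polynomial time.

To obtain a tree, number the edges $e_1,\dots,e_m$ and apply the method to the function $2^mF$ and the weights $2^mw_1(e_i)+2^{i-1}$. An optimal tree of the new instance is optimal for the old one. Its incidence vector is the binary expansion of the new optimal value modulo $2^m$. □

**Corollary 4.1** *The problem is solvable in polynomial time for any non-negative combination of the objectives of Table 1 on the same weighting. Here we assume that the combination can be evaluated in polynomial time and is scaled to integer values with a known polynomial bound on their length.*

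## 5 The remaining functions

Fix a finite set $\Gamma$ of symmetric functions $Q:\{0,\dots,d\}^k\to\mathbb Z$, where $d$ and $k$ may depend on $Q$. A *term* is a function of the form
$$x\ \mapsto\ \alpha\sum_{1\le i_1<\dots<i_{k'}\le r}Q\big(\gamma(x_{i_1}),\dots,\gamma(x_{i_{k'}}),a\big).$$
Here $\alpha\ge0$ is an integer, $Q\in\Gamma$, $k'\le k$, the vector $a\in\{0,\dots,d\}^{k-k'}$ fixes the remaining arguments, and $\gamma:\{0,\dots,q\}\to\{0,\dots,d\}$ is nondecreasing. Thus a term grades the edges by their second weight and charges every set of $k'$ tree edges according to its grades. Let $P(\Gamma)$ be our problem when $F$ is a sum of terms listed in the input.

The *second differences* of a symmetric function $Q$ are the numbers
$$J^a(i,j)=Q(i,j,a)-Q(i-1,j,a)-Q(i,j-1,a)+Q(i-1,j-1,a),$$
for $1\le i,j\le d$ and $a\in\{0,\dots,d\}^{k-2}$. Those with $i=j$ are called *diagonal*.

**Lemma 5.1** *A symmetric function $Q$ is submodular if and only if all its second differences are non-positive. It is cumulative if and only if the diagonal ones are non-negative and the others are zero.*

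Proof. The first statement is (F1). Raising one entry from $i-1$ to $i$ adds $\mathbf 1_i$ to the count vector, so cumulative functions have second differences of the stated kind.

Conversely, assume this pattern. The increment $Q(i,y)-Q(i-1,y)$ is unchanged when an entry of $y$ moves from $j-1$ to $j\ne i$. It is therefore a function $\sigma_i$ of $c_i(y)$ alone, and $\sigma_i$ is nondecreasing by the diagonal condition. Then $g_i(h)=\sigma_i(0)+\dots+\sigma_i(h-1)$ is convex. The function $Q-\sum_ig_i(c_i)$ does not change when an entry is raised, so it is constant. □

**Theorem 5.1** *If the members of $\Gamma$ are all submodular, or all cumulative, then $P(\Gamma)$ is solvable in polynomial time. Otherwise it is strongly NP-complete.*

Proof. A second difference of a term at levels $l,l'$ is a non-negative combination of numbers $J^a(i,j)$ with $\gamma(l-1)<i\le\gamma(l)$ and $\gamma(l'-1)<j\le\gamma(l')$. These two ranges are disjoint when $l\ne l'$. By Lemma 5.1, $F$ therefore inherits either property from $\Gamma$. Since $\Gamma$ is finite, $F$ can be evaluated in polynomial time. In the cumulative case the proof of Lemma 5.1 shows how to compute its tables. Hence Theorem 4.2 or Theorem 2.1 applies.

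Now suppose that neither condition holds. Membership in NP is clear. Call a function on $\mathcal T$ *expressible* if it is a non-negative rational combination of terms plus an affine function of $\chi_T$. After scaling, the affine part can be absorbed into $w_1$ and $t$.

Fix all but two arguments of some $Q\in\Gamma$, and let $J$ be the resulting matrix of second differences. Omitting the fixed arguments,
$$Q(u,v)=Q(u,0)+Q(0,v)-Q(0,0)+\sum_{i\le u,\ j\le v}J(i,j).$$
Choose $0\le l_1\le\dots\le l_d\le q+1$ and put $\gamma(x)=|\{i:l_i\le x\}|$. The number of ordered pairs of distinct tree edges with grades at least $i$ and at least $j$ is $c_{l_i}c_{l_j}-c_{\max(l_i,l_j)}$. It follows that
$$\sum_{i,j}J(i,j)\,c_{l_i}(T)\,c_{l_j}(T)\tag{7}$$
is expressible. We use (7) in two ways.

(a) Put $l_i=l$, all earlier thresholds at $0$, and all later ones at $q+1$. Since $c_0$ and $c_{q+1}$ are constant, $J(i,i)\,c_l^2$ is expressible.

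(b) Suppose that the edges form $r$ pairs, and that pair $h$ has a lower edge of level $2h-2$ and an upper edge of level $2h-1$. Call a tree *balanced* if it contains one edge of each pair, that is, if $c_{2h}=r-h$ for all $h$. Then $c_{2h-1}=r-h+\xi_h$, where $\xi_h\in\{0,1\}$ indicates the upper edge.

For $i<j$ and $h<h'$, put $l_i=2h-1$ and $l_j=2h'-1$. Put the thresholds between them at $2h$, the earlier ones at $0$ and the later ones at $q+1$. Since $\xi^2=\xi$, some expressible function equals $J(i,j)\,\xi_h\xi_{h'}$ on all balanced trees.

*Case 1: some non-diagonal second difference is positive.* Given a graph $H$ on $r$ vertices, let $G$ be a path of $r$ doubled edges, paired as in (b). All trees are balanced and every $\xi\in\{0,1\}^r$ occurs. Thus
$$\sum_{hh'\in E(H)}\xi_h\xi_{h'}-\sum_h\xi_h\tag{8}$$
is expressible. Its minimum is minus the size of a largest independent set of $H$.

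If Case 1 does not occur, Lemma 5.1 shows that $\Gamma$ has a positive diagonal second difference, and also some negative second difference. By (a), $(c_l-b)^2$ is then expressible for all $l$ and $b$.

Take an instance of X3C. By repeating triples we may assume that every element lies in at least two. For each element $s$, form a bundle of parallel edges $e_{C,s}$ and a cycle of edges $\bar e_{C,s}$, each with one edge per triple $C\ni s$. Obtain $G$ by gluing all bundles and cycles at one common vertex. A spanning tree takes one edge of each bundle and all edges but one of each cycle. In particular, $r$ is three times the number of triples.

Call a tree *coherent* if, for each triple $C$, it contains either the three edges $e_{C,s}$ and no $\bar e_{C,s}$, or the reverse. Coherent trees correspond exactly to exact covers.

*Case 2: the negative second difference is non-diagonal.* Pair $\bar e_{C,s}$, as lower edge, with $e_{C,s}$, as upper edge. The function $W=\sum_h(c_{2h}-r+h)^2$ is expressible and vanishes exactly on balanced trees. By (b), some expressible function $D$ equals
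$$\sum_C\ \sum_{s,s'\in C}(\xi_{C,s}-\xi_{C,s'})^2$$
on balanced trees.

*Case 3: the negative second difference is diagonal.* For the $h$-th triple $C$, give level $2h-2$ to the edges $\bar e_{C,s}$ and level $2h-1$ to the edges $e_{C,s}$. Put $\eta_h=c_{2h-1}-r+3h$. By (a), both
$$W=\sum_h(c_{2h}-r+3h)^2\qquad\text{and}\qquad D=\sum_h\eta_h(3-\eta_h)$$
are expressible. If $W=0$, the tree contains three of the six edges of each triple, and $\eta_h$ counts those of type $e$.

In Cases 2 and 3, $W$ is a non-negative integer. When $W=0$ we have $D\ge0$, and $W=D=0$ holds exactly for coherent trees. Choose a polynomially bounded integer $K>\max_T|D(T)|$. Then $KW+D\le0$ for some tree if and only if an exact cover exists.

In all three cases the numbers are polynomially bounded, and their denominators depend only on $\Gamma$. □

It is also essential in Theorem 4.2 that the non-linear part uses a single weighting.

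**Theorem 5.2** *The problem is strongly NP-complete if the non-linear objective is the sum of a MONGE function of $w_2$ and a MONGE function of a third weighting $w_3$.*

Proof. Use $Q(u,v)=-uv$ on $\{0,1,2\}^2$, whose second differences all equal $-1$. Given a graph $H$ on $N$ vertices, take a path of $2N$ doubled edges. Define $w_2$ as in (b), with indicators $\xi_1,\dots,\xi_N,\xi'_1,\dots,\xi'_N$. Obtain $w_3$ by exchanging the two levels within each of the last $N$ pairs.

By (b), $-\xi_h\xi'_h$ is expressible through $w_2$, and $-\xi_h(1-\xi'_{h'})$ is expressible through $w_3$. We can therefore express
$$(N+1)\sum_h(\xi_h-\xi'_h)^2+\sum_{hh'\in E(H),\ h<h'}\xi_h\xi'_{h'}-\sum_h\xi_h .$$
This is positive unless $\xi=\xi'$, in which case it equals (8). □

Two limitations remain. The algorithm of Theorem 4.2 uses the ellipsoid method, and we have not shown it to be strongly polynomial. Also, Theorem 5.1 classifies the families $P(\Gamma)$ rather than individual objectives. In particular it does not classify all penalty vectors of ordered medians, and the appendix gives further polynomial cases of these.

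## Appendix

A *valuated matroid* [8] is a function $\omega$ from the $r$-subsets of $E$ to $\mathbb Z\cup\{+\infty\}$, not identically infinite, with the following property. Call the sets of finite value *bases*. For all bases $X,Y$ and $a\in Y\setminus X$ there is $a'\in X\setminus Y$ such that
$$\omega(Y-a+a')+\omega(X+a-a')\le\omega(X)+\omega(Y).\tag{9}$$
A linear function on the bases of a matroid is an example.

**Theorem A.1** *Let $\omega$ be a valuated matroid, given with a bound on the absolute values of its finite values. Suppose that a basis minimizing $\omega(X)+\pi(X)$, and its value, can be found in polynomial time for every rational weighting $\pi$. Then, for $F$ as in Theorem 4.2, $\omega(X)+F(X)$ can be minimized in polynomial time.*

Proof. Lemma 3.1 uses only that all trees have $r$ edges and that the exchange does not increase their total weight. By (9) it therefore holds for $\kappa\omega$ on the bases of $\omega$, for every $\kappa\ge0$. The other proofs of Sections 3 and 4 use the trees only through that lemma and the evaluation of $\mu$. □

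In particular, Theorem 4.2 holds for the bases of any matroid given by an independence oracle. For arbitrary symmetric $F$ no such algorithm exists: even finding a basis of prescribed total weight, with polynomially bounded weights, needs superpolynomially many queries [7].

The extension also lets us combine the two tractable classes when they act on different ranks.

**Theorem A.2** *Let $F=\sum_kp_kx_{(k)}$, with integer penalties satisfying*
$$p_1\ge\dots\ge p_a,\qquad p_{a+1}\le\dots\le p_b,\qquad p_{b+1}\ge\dots\ge p_r$$
*for some $0\le a\le b\le r$. Then $w_1(T)+F(T)$ can be minimized in polynomial time. In particular this holds whenever $p$ or $-p$ is unimodal.*

Proof. Sort the edges by $w_2$, breaking ties arbitrarily. Try each of the $O(m^2)$ ways of cutting this list into consecutive, possibly empty, parts $E^-,E^0,E^+$. For each, consider the trees with $a$, $b-a$ and $r-b$ edges in the three parts. Every tree is considered at least once.

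For $Y\subseteq E^-\cup E^+$, let $\nu(Y)$ be the least cost of assigning $Y\cap E^-$ bijectively to positions $1,\dots,a$ and $Y\cap E^+$ bijectively to positions $b+1,\dots,r$. Edge $e$ costs $p_kw_2(e)$ in position $k$, and $\nu(Y)=+\infty$ if the cardinalities do not fit. The penalties are nonincreasing on both ranges, so the sorted assignment is optimal. Thus $\nu(Y)$ is the contribution of these positions to $F$. For $X\subseteq E^0$ with $|X|=b-a$ put
$$\omega(X)=\min\{w_1(X\cup Y)+\nu(Y): Y\subseteq E^-\cup E^+,\ X\cup Y\in\mathcal T\},$$
and discard the cut if $\omega$ is identically infinite.

Valuated matroids are the M-convex functions with domain in $\{0,1\}^E$, and optimal assignment costs such as $\nu$ are of this kind [16]. M-convexity is preserved by the reflection $x\mapsto-x$, by infimal convolution, and by restriction to the vectors vanishing on given coordinates [16, Theorem 6.13]. Now $\omega$ is obtained by convolving the weight function of the trees with the reflection of $\nu$, and restricting to vectors that vanish outside $E^0$. Hence $\omega$ is a valuated matroid.

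Minimizing $\omega+\pi$ is a weighted matroid intersection problem, as in Theorem 2.1. Each edge gets one copy for each position of its part, of cost $w_1(e)+p_kw_2(e)$ in the outer parts and $w_1(e)+\pi(e)$ in $E^0$. The middle positions contribute an ORDERED function of $X$, so Theorem A.1 solves the problem for this cut. The best tree over all cuts is optimal. □
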